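# Restoring Orthogonality: Linear Dilations of the Central Path for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The scaled primal and dual search directions of an interior-point method are orthogonal in linear programming (LP), but in general not in convex quadratic programming (CQP). We ask whether orthogonality can be restored by adding variables. Consider a CQP with $n$ variables, a Hessian of rank $k$, and a given strictly feasible primal-dual point with gap $n\mu_0$. For $R\ge2$ and $0<\delta\le\frac12$ we construct one LP with $n+O(k\log\frac n\delta\log R)$ variables whose central path projects to within logarithmic distance $\delta$ of the central path of the CQP, for all $\mu\in[\mu_0/R,\mu_0]$. The error cannot in general be zero, and the order $k\log R$ is necessary for polyhedral models of the quadratic term that are accurate on a whole ball.

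If the dual keeps its own copy of $x$, and the LP is rebuilt after each constant-factor reduction of $\mu$, then $O(n)$ variables suffice. Take a kernel with $\psi(t)\ge(t-1)^2$, a threshold $O(n)$, and a starting point in the corresponding neighborhood. Any procedure that halves $\mu$ for LP in this neighborhood then solves the CQP to accuracy $\varepsilon$ with $\log_2\frac{n\mu_0}{\varepsilon}+O(1)$ calls, each on $O(n)$ variables.

**Keywords** Convex quadratic programming, central path, kernel function, interior-point methods, extended formulation.

**AMS 2010 subject classifications** 90C05, 90C20, 90C51

## 1. Introduction

Polynomial interior-point methods (IPMs) began in 1984 with the LP algorithm of *Karmarkar* [1]. In 1989, *Monteiro and Adler* [2] carried primal-dual path following over to CQP. Later, *Peng et al* [3] and *Bai et al* [4] improved the bounds for large-update methods by means of kernel functions. These results too were proved again for CQP, for example by *Cai et al* [5]. In [6], *Chalekh and Djeffal* treat CQP with the kernel

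$$\psi_h(t)=t^2-1+\frac{\cosh^p(t^{-1})-\cosh^p(1)}{p\tanh(1)\cosh^p(1)\,t^p}-\log t. \tag{1}$$

After their equation (11), they state that the scaled directions $d_x$ and $d_s$ are orthogonal. In fact $d_x^Td_s=\Delta x^TQ\Delta x/\mu$, which can be positive. The slip is harmless at that point, since $d_x^Td_s\ge0$ is enough, but it suggests a question. With $\omega=\sqrt{d_x^Td_s}$, the longer vectors $(d_x,\omega)$ and $(d_s,-\omega)$ are orthogonal. *Can such a completion be made consistently, so that following the central path of a CQP amounts to following that of a slightly larger LP?* Borrowing a word from operator theory, we call such an LP a dilation.

The reductions known to us concern optimal values and optimal solutions. In [7], *Hochbaum and Shanthikumar* reduce separable convex minimization to a logarithmic number of LPs with $O(n^2\Delta)$ variables, where $\Delta$ is the largest absolute subdeterminant of the integer constraint matrix. The closest work is [8], where *Ben-Tal and Nemirovski* approximate the Euclidean norm on $\mathbb R^k$ to relative accuracy $\eta$ with $O(k\log\frac1\eta)$ inequalities and show that this order is optimal; see also [9, 10]. Related approximations of the square function are due to *Yarotsky* [11] and *Beach et al* [12]. In [13], *Adil et al* obtain high accuracy in $\ell_p$ regression from a sequence of crude models. In [14], *Cui et al* extend Tardos's theorem to separable CQP.

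An approximation of values does not by itself control the central path, because every added inequality brings its own barrier term. We observe that the barrier of the basic step $t\ge|z|$ of these constructions preserves the square exactly:

$$\min_{t>|z|}\Big\{\tfrac12t^2-\mu\log(t-z)-\mu\log(t+z)\Big\}=\tfrac12z^2+\mu-\mu\log(2\mu)\qquad(\mu>0). \tag{2}$$

We give two answers to the question, which to our knowledge are new.

* A single explicit LP reproduces the central path of the CQP over a prescribed range of $\mu$, with an error exponentially small in the number of added variables (Theorem 1). It also reproduces the search directions at the centers (Corollary 1). Theorem 2 gives limits to such results.
* If the LP may be rebuilt and the dual keeps its own copy of $x$, the logarithmic factors in the size disappear (Theorems 3 and 4). One halving of $\mu$ for CQP then costs one halving for an LP of linear size.

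By comparison, a direct use of [8] needs $n+O(k\log\frac{n\mu_0}\varepsilon)$ variables. The difference matters when one wants to transfer LP bounds in which logarithmic factors are at stake, as in [3, 4, 15].

The paper is organized as follows. Section 2 recalls the central path, defines dilations and states the generic algorithm. Section 3 constructs the first dilation, then gives the second one with its complexity analysis, and ends with some remarks.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Products, quotients, roots and logarithms of vectors are componentwise. All constants in $O(\cdot)$ are absolute, and we use exact real arithmetic with square roots.

## 2. Preliminaries

We consider the problem and its dual

$$\min\Big\{f(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\Big\}, \tag{P}$$

$$\max\Big\{b^Ty-\tfrac12\tilde x^TQ\tilde x:\ A^Ty+s-Q\tilde x=c,\ s\ge0\Big\}. \tag{D}$$

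Here $Q=L^TL$ with $L\in\mathbb R^{k\times n}$ and $k=\operatorname{rank}Q\ge1$. The optimal value is denoted by $f^*$.

**Assumption 1.** We are given $(x^0,y^0,s^0)$ with $Ax^0=b$, $A^Ty^0+s^0=c+Qx^0$ and $x^0,s^0>0$.

**Assumption 2.** The matrix $A$ has full row rank.

For each $\mu>0$, the $\mu$-center $(x(\mu),y(\mu),s(\mu))$ is the unique solution of

$$Ax=b,\qquad A^Ty+s=c+Qx,\qquad xs=\mu e,\qquad x,s>0.$$

It depends analytically on $\mu$. For a kernel $\psi$, put $v=\sqrt{xs/\mu}$ and $\Psi(x,s;\mu)=\sum_i\psi(v_i)$. The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ are defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=Q\Delta x,\qquad d_x+d_s=-\psi'(v). \tag{3}$$

The same definitions apply to an LP, with $Q=0$. We only require that $\psi$ be differentiable and that

$$\psi(1)=0,\qquad \psi(t)\ge(t-1)^2\quad(t>0). \tag{4}$$

Twice the logarithmic kernel has this property. Since $t^2\le2+2(t-1)^2$, condition (4) gives, for every index set $I$,

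$$\sum_{i\in I}x_is_i\le2\big(|I|+\Psi(x,s;\mu)\big)\mu. \tag{5}$$

**Lemma 1.** The function $\psi_h$ satisfies (4) for every $p>0$.

*Proof.* Clearly $\psi_h(1)=0$. Let $q=\cosh(t^{-1})/\cosh(1)$. By convexity of $\log\cosh$,
$$(q^p-1)/p\ge\log q\ge\tanh(1)(t^{-1}-1).$$
So the fraction in (1) is at least $t^{-p-1}(1-t)\ge1-t$. Adding $-\log t\ge1-t$ gives the claim. □

We call $(x,y,s)$ a *point with residual* $r\in\mathbb R^k$ if

$$Ax=b,\qquad A^Ty+s=c+Qx+L^Tr,\qquad x,s>0.$$

Equivalently, $x$ is strictly feasible for (P), and $(\tilde x,y,s)$ is strictly feasible for (D) whenever $L(\tilde x-x)=r$.

**Lemma 2.** A point with residual $r$ satisfies

$$f(x)-f^*\le x^Ts+\tfrac12\|r\|^2. \tag{6}$$

If moreover $xs=\mu e$, then

$$\Big\|\log\frac{x}{x(\mu)}\Big\|=\Big\|\log\frac{s}{s(\mu)}\Big\|\le\frac{\|r\|}{2\sqrt\mu}. \tag{7}$$

*Proof.* If $x+d$ is feasible, then
$$f(x+d)-f(x)=s^Td-r^TLd+\tfrac12\|Ld\|^2\ge-x^Ts-\tfrac12\|r\|^2,$$
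which is (6). For (7), put $d=x-x(\mu)$ and $E=\log(x/x(\mu))=-\log(s/s(\mu))$. Then
$$-\mu\|E\|^2\ge\mu\sum_i(2-2\cosh E_i)=d^T(s-s(\mu))=\|Ld\|^2+r^TLd\ge-\tfrac14\|r\|^2.\qquad\square$$

**Definition 1.** A *model* of size $N_0$ consists of affine maps $\xi(z,\zeta)\in\mathbb R^{N_0}$ and $\ell(z,\zeta)\in\mathbb R$. Here $z\in\mathbb R^k$ is the input, $\zeta$ is an auxiliary vector, and $\xi$ is injective in $\zeta$. A point $(z,\zeta)$ is *feasible* if $\xi\ge0$. A *multiplier* is a pair $(\sigma,u)$ with $\sigma\ge0$ such that

$$\ell(z,\zeta)-\sigma^T\xi(z,\zeta)-u^Tz\quad\text{does not depend on }(z,\zeta). \tag{8}$$

A feasible point and a multiplier are *$\mu$-centered* if $\xi\sigma=\mu e$.

With $z=L(x-x^0)$, the objective $f(x)$ equals $(c+Qx^0)^Tx+\frac12\|z\|^2$ up to a constant. The *dilation* at $x^0$ replaces the last term by a model:

$$\min\big\{(c+Qx^0)^Tx+\ell(z,\zeta):\ Ax=b,\ z=L(x-x^0),\ x\ge0,\ \xi(z,\zeta)\ge0\big\}. \tag{9}$$

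By injectivity, (9) is a standard-form LP in the $N=n+N_0$ variables $(x,\xi)$. A vector $(s,\sigma)\ge0$ is a dual slack exactly when the objective minus $s^Tx+\sigma^T\xi$ is constant on the solutions of the equality constraints. This means that, for some $u$ and $y$, condition (8) holds and

$$A^Ty+s=c+Qx^0+L^Tu. \tag{10}$$

Thus every strictly feasible primal-dual pair of (9) gives a point of the CQP with residual

$$r=u-z. \tag{11}$$

Finally, fix $\tau\ge0$. A *halving procedure* takes an LP, a value $\mu$ and a strictly feasible pair with $\Psi(\cdot\,;\mu)\le\tau$. It returns a strictly feasible pair with $\Psi(\cdot\,;\mu/2)\le\tau$. One outer iteration of a kernel IPM is an example, but nothing is assumed about how the procedure works. Figure 1 uses it to solve (P). The number $K=O(n+\tau)$ is defined in (19).

```
INPUT: a halving procedure for LP with threshold τ; an accuracy ε > 0;
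       (x⁰, y⁰, s⁰) and μ₀ with Ψ(x⁰, s⁰; μ₀) ≤ τ.
BEGIN
  (x, y, s) = (x⁰, y⁰, s⁰);  r = 0;  μ = μ₀.
  WHILE Kμ > ε DO
    build the dilation of Theorem 3 at the current point, with R = 256;
    call the halving procedure eight times;  μ = μ/256;
    keep (x, y, s) and r = u − z;  discard the added variables.
  END.
END.
```

Figure 1. Generic algorithm for CQP through linear dilations.

## 3. The linear dilation and its properties

A *fold* of a scalar $z$ is a new variable $t$ with the two inequalities $t-z\ge0$ and $t+z\ge0$. By (2), a fold passes the square from $z$ to $t$ without moving the central path. The identity $\frac12t^2=\frac12(t-h)^2+ht-\frac12h^2$ then splits off a linear term. We repeat these two steps and linearize the last square.

Let $h_0,\dots,h_J>0$. The *chain* is the model with scalar input $z_0=z$, variables $t_0,\dots,t_J$, and

$$t_l\ge|z_l|\quad(l\le J),\qquad z_{l+1}=t_l-h_l\quad(l<J),\qquad \ell=\sum_{l<J}h_lt_l+\bar t_Jt_J .$$

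The constant $\bar t_J$ comes from the recursion

$$\bar z_0=0,\qquad \bar t_l=\sqrt{\bar z_l^2+2\mu_0},\qquad \bar z_{l+1}=\bar t_l-h_l. \tag{12}$$

Write the multipliers of $t_l\mp z_l\ge0$ as $(w_l\pm u_l)/2$. Then $\sigma^T\xi=\sum_l(w_lt_l-u_lz_l)$, and (8) becomes

$$u_0=u,\qquad u_{l+1}=w_l-h_l\quad(l<J),\qquad w_J=\bar t_J.$$

The chain is $\mu$-centered when

$$(t_l-z_l)(w_l+u_l)=(t_l+z_l)(w_l-u_l)=2\mu\qquad(l\le J), \tag{13}$$

with all factors positive. In particular, $z_l=u_l=\bar z_l$ and $t_l=w_l=\bar t_l$ give a $\mu_0$-centered chain with $z=u=0$.

**Lemma 3.** In a $\mu$-centered chain, let $\kappa_l=z_l/t_l$. Then $\kappa_l=u_l/w_l$, so $z_l$ and $u_l$ have the same sign. Moreover,

$$t_lw_l(1-\kappa_l^2)=2\mu\quad(l\le J),\qquad u_l-z_l=\kappa_l\,(u_{l+1}-z_{l+1})\quad(l<J). \tag{14}$$

*Proof.* Subtracting and adding the equations (13) gives $t_lu_l=z_lw_l$ and $t_lw_l-z_lu_l=2\mu$. Hence $u_l=\kappa_lw_l$, and the first identity follows. Also $u_l-z_l=\kappa_l(w_l-t_l)=\kappa_l(u_{l+1}-z_{l+1})$. □

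So the error made at the end of the chain reaches the input multiplied by all the factors $\kappa_l$. The next lemma bounds these factors.

**Lemma 4.** Let $1\le j\le J$, and suppose that $2\mu\le h_l^2\le2h_{l+1}^2$ for all $l<j$. If a $\mu$-centered chain has $|z|,|u|\le\sqrt2\,h_0$, then

$$|u-z|\le h_{j-1}\prod_{l<j}\Big(1-\frac{\mu}{2h_l^2}\Big)^{1/2}.$$

*Proof.* Suppose that $l<j$ and $|z_l|,|u_l|\le\sqrt2\,h_l$. We claim that $t_l,w_l\le2h_l$.

If $t_l>2h_l$, then $z_{l+1}>0$. Lemma 3 gives $u_{l+1}>0$, that is, $w_l>h_l$. By (14),
$$2\mu=w_l\big(t_l-z_l^2/t_l\big)>h_l(2h_l-h_l)=h_l^2,$$
a contradiction. Exchanging $(z_l,t_l)$ with $(u_l,w_l)$ proves the bound on $w_l$.

Since $t_l,w_l>0$, the claim gives $|z_{l+1}|,|u_{l+1}|\le h_l\le\sqrt2\,h_{l+1}$. By induction it therefore holds for every $l<j$, and (14) yields $\kappa_l^2\le1-\mu/(2h_l^2)$. Finally $|u_j-z_j|\le h_{j-1}$, because $u_j$ and $z_j$ have the same sign. The second identity in (14) completes the proof. □

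Now fix $R\ge2$ and $0<\delta\le\frac12$, and put $H=\lceil8\log(k/\delta^2)\rceil$. Let $h_0^2\ge\dots\ge h_J^2$ be the list of the numbers

$$2^{1-i}\mu_0,\qquad i=-\lceil\log_2(4n)\rceil,\dots,\lfloor\log_2R\rfloor, \tag{15}$$

in which each value with $i<0$ occurs once and each value with $i\ge0$ occurs $H+1$ times. The use of geometrically spaced factors, of which some are small at every scale, is in the spirit of *Newman's* rational approximation of $|x|$ [16].

**Lemma 5.** Take the chain given by (15), and let $\mu\in[\mu_0/R,\mu_0]$. Every input $z$ has a unique $\mu$-centered chain. Its multiplier $u=U(z)$ satisfies $zU(z)\ge0$ and

$$|U(z)-z|\le2\delta\sqrt{\mu/k}\quad\text{if }|z|\le h_0,\qquad zU(z)\ge4n\mu_0\quad\text{if }|z|>h_0 .$$

*Proof.* For fixed $z$, the centered chains are the stationary points of $\ell-\mu\sum_i\log\xi_i$ in $(t_0,\dots,t_J)$. This function has a nonempty domain and a positive definite Hessian. It tends to $+\infty$ at the boundary, and also at infinity, since the $t_l$ and their costs are positive. So it has a unique minimizer, which is smooth in $z$. The minimum value is an even convex function of $z$ with derivative $U$. Hence $U$ is continuous, odd and nondecreasing.

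Let $j$ be the last position in the list with $i=\lfloor\log_2(\mu_0/\mu)\rfloor$. Then $h_l^2\ge2\mu$ for $l\le j$, and $h_l^2<4\mu$ for $j-H\le l\le j$. Whenever $|z|,|U(z)|\le\sqrt2\,h_0$, Lemma 4 gives

$$|U(z)-z|\le2\sqrt\mu\,(7/8)^{H/2}\le2\delta\sqrt{\mu/k}\le\sqrt{\mu_0}\le0.36\,h_0, \tag{16}$$

where the last step uses $h_0^2\ge8n\mu_0$.

Since $1.36<\sqrt2$, the function $U$ cannot take the value $\sqrt2\,h_0$ on $[0,h_0]$. As $U(0)=0$, continuity and oddness show that (16) holds for all $|z|\le h_0$. For $|z|>h_0$, monotonicity gives $zU(z)\ge h_0U(h_0)\ge h_0^2/2\ge4n\mu_0$. □

**Theorem 1.** Let $\mu_0=(x^0)^Ts^0/n$, $R\ge2$ and $0<\delta\le\frac12$. Form the dilation (9) with one chain (15) for each coordinate of $z$. This LP has

$$N=n+O\Big(k\log\frac n\delta\,\log R\Big)$$

variables. The pair $(x^0,s^0)$ extends explicitly to a strictly feasible pair of the LP in which every new complementarity product equals $\mu_0$.

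Let $\hat x(\mu)$ and $\hat s(\mu)$ be the first $n$ primal and dual coordinates of the $\mu$-center of the LP. Then

$$\Big\|\log\frac{\hat x(\mu)}{x(\mu)}\Big\|=\Big\|\log\frac{\hat s(\mu)}{s(\mu)}\Big\|\le\delta\qquad\text{for all }\mu\in[\mu_0/R,\mu_0].$$

*Proof.* The model has size $2k(J+1)$, which gives $N$. The starting pair comes from (12). It satisfies (10) because $u=0$. In particular the LP has a central path.

At its $\mu$-center every chain is $\mu$-centered, so $u^{(i)}=U(z^{(i)})$ for each of the $k$ coordinates. By (10),
$$\sum_{i=1}^kz^{(i)}U(z^{(i)})=z^Tu=(\hat x-x^0)^T(\hat s-s^0)\le n\mu+n\mu_0\le2n\mu_0 .$$
All terms on the left are nonnegative. Lemma 5 therefore gives $|z^{(i)}|\le h_0$ for every $i$, and then $\|u-z\|\le2\delta\sqrt\mu$. Now apply (11) and (7). □

We return to the search directions.

**Corollary 1.** In Theorem 1, let $\mu\in[\mu_0/R,\mu_0]$, $0<\theta<1$ and $\nu=(1-\theta)^{-1/2}$. Start both problems at their $\mu$-centers and replace $\mu$ by $(1-\theta)\mu$. Then the directions $d_x$ and $d_s$ of the CQP each differ by at most $4\sqrt{N\delta}\,|\psi'(\nu)|$, in norm, from the first $n$ coordinates of the corresponding orthogonal directions of the LP.

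*Proof.* Let a dot denote the derivative in $\log\mu$ along the central path, and put $\lambda=\dot x/x$. Then $\dot s/s=e-\lambda$. After the update $v=\nu e$, so the solution of (3) is
$$d_x=-\psi'(\nu)\lambda,\qquad d_s=-\psi'(\nu)(e-\lambda).$$

From $\dot x^T\dot s\ge0$ we get $\|\lambda\|^2+\|e-\lambda\|^2\le n$. The vectors $\ddot x/x=\dot\lambda+\lambda^2$ and $\ddot s/s=-\dot\lambda+(e-\lambda)^2$ also have a nonnegative inner product. Hence $\|\dot\lambda+\lambda^2\|\le\|\lambda^2+(e-\lambda)^2\|\le n$, and $\|\dot\lambda\|\le2n$. All of this holds for the LP as well, with $N$ in place of $n$.

Thus $E=\log(\hat x/x)$ satisfies $\|E\|\le\delta$ and $\|\ddot E\|\le4N$ on an interval of length $\log R\ge\log2$. A step of length $h=\sqrt{\delta/N}\le\frac14$ stays in this interval in at least one direction. Taylor's formula gives $\|\dot E\|\le2\delta/h+2Nh=4\sqrt{N\delta}$. The differences between the directions are $\pm\psi'(\nu)\dot E$. □

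Since $N$ grows only logarithmically with $1/\delta$, this error can be made as small as desired. The next theorem gives two limits to Theorem 1. Part (b) adapts the face-counting argument of [8].

**Theorem 2.**

(a) There is a CQP whose central path is not a coordinate projection of the central path of any LP, with the same parameter $\mu$, on any nonempty open interval.

(b) Let $\mu=\mu_0/R$. Suppose that a model has, for every input with $\|z\|^2\le n\mu_0$, a $\mu$-centered point and multiplier with $\|u-z\|^2\le n\mu$. Then its size satisfies $N_0\ge\frac k3\log_2\frac R{64}$.

*Proof.* (a) The problem $\min\{\frac12x_1^2:x_2=1,\ x\ge0\}$ has $x_1(\mu)=\sqrt\mu$. By analyticity, a coordinate of an LP central path that equals $\sqrt\mu$ on an interval does so for all $\mu>0$. But strict complementarity in LP implies that each coordinate is $\Theta(1)$ or $\Theta(\mu)$ as $\mu\to0$ [17].

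(b) On the ball $\|z\|^2\le n\mu_0$, the minimum $\phi(z)=\min_\zeta\{\ell:\xi\ge0\}$ is finite and attained. Label each $z$ by the set of active inequalities at one minimizer.

Suppose that $z'$ and $z'+d$ have the same label. An optimal multiplier $(\sigma',u')$ at $z'$ is then complementary to both minimizers, and so to their convex combinations. Hence $\phi(z'+\alpha d)=\phi(z')+\alpha\,d^Tu'$ for $0\le\alpha\le1$.

Let $z$ be $z'+d/4$ or $z'+3d/4$, and let $u$ be the multiplier given by the hypothesis. By (8),
$$\phi(z\pm d/4)\ge\phi(z)\pm u^Td/4-N_0\mu,$$
so $|(u-u')^Td|\le4N_0\mu$. Comparing the two choices of $z$ gives
$$\tfrac12\|d\|^2-2\sqrt{n\mu}\,\|d\|\le8N_0\mu,\qquad\text{and so}\qquad\|d\|\le4\sqrt{n\mu}+4\sqrt{N_0\mu}.$$

The ball is therefore covered by $2^{N_0}$ balls of this radius. Put $q=N_0/k\ge N_0/n$. Comparing volumes,
$$2^q\ge\frac{\sqrt R}{4+4\sqrt q}\ge\frac{\sqrt R}{8\cdot2^{q/2}},$$
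which is the claim. □

**Remark 1.** By Lemma 5, the model of Theorem 1 satisfies the hypothesis of (b). For $R\ge128$, its size is thus optimal among such models up to a factor $O(\log\frac n\delta)$. Part (b) does not exclude smaller LPs tailored to a single instance.

### 3.1. Complexity analysis

We now allow a residual of size $\|r\|^2=O((n+\tau)\mu)$. By (5) and (6), this does not change the order of the bound on the duality gap. We need a model of linear size, and we must restart it in a centered position although $r\ne0$. The first lemma is the construction of [8], in a form close to [9]. We include the proof because we use its structure.

**Lemma 6.** Let $q\ge2$ be a power of two and $0<\eta\le\frac12$. There is a sequence of plane rotations and $F=O(q\log\frac1\eta)$ folds acting on a vector $\omega\in\mathbb R^q$, where each fold replaces one entry by its fold variable, with the following property. Whenever all fold inequalities hold, the final vector $\omega^{\rm f}$ satisfies $\|\omega\|\le\sqrt{1+\eta}\;\omega^{\rm f}_1$.

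*Proof.* Let $\varphi_l=\pi/2^l$. A block of depth $D\ge2$ acts on two entries $(\alpha,\beta)$. For $l=1,\dots,D$ it makes a fold $t\ge|\beta|$ and replaces the pair by
$$(\alpha',\beta')=(\alpha\cos\varphi_l+t\sin\varphi_l,\ -\alpha\sin\varphi_l+t\cos\varphi_l).$$
For $|\gamma|<\varphi_l$ we have
$$\alpha'\cos\gamma+\beta'\sin\gamma=\alpha\cos(\varphi_l+\gamma)+t\sin(\varphi_l+\gamma)\ge\alpha\cos(\varphi_l+\gamma)\pm\beta\sin(\varphi_l+\gamma).$$

By backward induction, the first output of the block is at least $\alpha\cos\gamma+\beta\sin\gamma$ for the input pair and all $\gamma=\pm\varphi_1\pm\dots\pm\varphi_D$. These angles are the odd multiples of $\varphi_D$ in $(-\pi,\pi)$. So the first output is at least $\cos\varphi_D\,\|(\alpha,\beta)\|$.

Arrange the blocks in a binary tree, passing first outputs upward. At level $i\ge1$ use $q2^{-i}$ blocks of depth $D_0+i$, where $D_0=\lceil\log_4(7/\eta)\rceil$. Then $F\le q(D_0+2)$, and
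$$\prod_i\cos^2\varphi_{D_0+i}\ge1-\tfrac{\pi^2}3\,4^{-D_0}\ge1-\tfrac\eta2\ge\frac1{1+\eta}.\qquad\square$$

**Lemma 7.** For $Z>0$ and $0<\eta\le\frac12$ there is a model of size $N_0=O(k\log\frac1\eta)$, with $N_0$ independent of $Z$, that has the following properties.

(a) Every feasible point satisfies $\ell\ge\frac12\|z\|^2-2\eta Z^2$.

(b) There is an explicit point $(0,\bar\zeta)$ with $\ell=Z^2/2$ and slack vector $\bar\xi>0$.

(c) Every input with $\|z\|\le Z$ has a feasible point, called its *tight lift*, with $\ell=\frac12\|z\|^2$ and $\sum_i\xi_i/\bar\xi_i\le2N_0$.

*Proof.* Make $\ell$ a variable. Apply Lemma 6 to $\omega=(z,\ \ell/Z-Z/2,\ 0,\dots,0)\in\mathbb R^q$, where $k<q\le2k$. Add the inequalities
$$\omega_1^{\rm f}\le\ell/Z+Z/2,\qquad \ell\le Z^2. \tag{17}$$
The vector $\zeta$ consists of $\ell$ and the fold variables, and $N_0=2F+2$. Note that
$$\|\omega\|^2=\|z\|^2-2\ell+(\ell/Z+Z/2)^2. \tag{18}$$

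(a) Lemma 6, (17) and (18) give $\|z\|^2-2\ell\le\eta(\ell/Z+Z/2)^2\le\frac94\eta Z^2$.

(b) Take $z=0$ and $\ell=Z^2/2$, so that the initial vector is $\bar\omega=0$. At the fold of an entry $\bar\beta$, choose $\bar t=\sqrt{\bar\beta^2+Z^2/(4F)}$. Each fold adds $Z^2/(4F)$ to the squared norm, so $\|\bar\omega^{\rm f}\|=Z/2$. The slacks in (17) are therefore at least $Z/2$ and $Z^2/2$.

(c) Take $\ell=\frac12\|z\|^2$, and $t=|\beta|$ at each fold. Then $\|\omega^{\rm f}\|=\|\omega\|=\ell/Z+Z/2\le Z$, so (17) holds. One fold contributes
$$\frac{t-\beta}{\bar t-\bar\beta}+\frac{t+\beta}{\bar t+\bar\beta}=\frac{8F}{Z^2}\,(t\bar t-\beta\bar\beta)$$
to the sum. The last factor is the change, at this fold, of the inner product between the current vector and the one in (b). That inner product starts at $0$, is unchanged by rotations, and ends at a value at most $Z^2/2$. So the folds contribute at most $4F$. Each inequality in (17) contributes at most $2$. □

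Fix $R\ge200$ and $\tau\ge0$. Let $N_0$ be the size in Lemma 7 for $\eta=1/(3200R)$, and put

$$M=\lceil n+N_0+\tau\rceil,\qquad K=100M. \tag{19}$$

A point with residual $r$ is *$\mu$-admissible* if $\Psi(x,s;\mu)\le\tau$ and $\|r\|^2\le K\mu$.

The next proof absorbs the residual in one artificial inequality, as in the classical initializations [2]. That inequality is repeated to give it weight in the barrier, a device used by *Deza et al* [18].

**Theorem 3.** Let $\psi$ satisfy (4), let $R\ge200$ and $\mu_+=\mu/R$, and let a $\mu$-admissible point be given. There is an explicit dilation at this point, with $N=O(n+\tau+k\log R)$ variables, such that:

(a) the point extends to a strictly feasible pair of the LP in which every new complementarity product equals $\mu$, so the value of $\Psi$ is unchanged;

(b) every strictly feasible pair of the LP with $\Psi(\cdot\,;\mu_+)\le\tau$ gives, through (11), a $\mu_+$-admissible point.

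*Proof.* In this proof, $(x^0,y^0,s^0)$ is the given point and $r^0$ is its residual. Take the model of Lemma 7 with $Z^2=16K\mu$, so that $2\eta Z^2=M\mu_+$. Put $\bar\sigma=\mu/\bar\xi$ and
$$g(z,\zeta)=\bar\sigma^T\xi+z^Tr^0-\ell,\qquad \chi(z,\zeta)=18K\mu-g(z,\zeta)+g(0,\bar\zeta).$$
Add $18K$ copies of the inequality $\chi\ge0$, so that $N=n+N_0+18K$. We keep the letters $\xi,\sigma$ for the original $N_0$ inequalities, and write $\vartheta$ for the sum of the multipliers of the copies.

For (a), take the point $(0,\bar\zeta)$, put $\sigma=\bar\sigma$, and give each copy the multiplier $1/(18K)$. Then $\ell-\bar\sigma^T\xi-\chi$ equals $z^Tr^0$ up to a constant. So (8) and (10) hold with $u=r^0$, and all new products equal $\mu$.

For (b), inequality (5) gives
$$(x^0)^Ts^0\le2M\mu,\qquad\sigma^T\xi\le2M\mu_+,\qquad x^Ts+\sigma^T\xi+\vartheta\chi\le37K\mu_+ . \tag{20}$$
By Lemma 7(a),
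$$\ell\ge\tfrac12\|z\|^2-M\mu_+. \tag{21}$$

Let $\|z'\|\le Z$, and let primes denote values at the tight lift of $z'$. We have $g'\le2N_0\mu+\frac12\|r^0\|^2$ and $g(0,\bar\zeta)=N_0\mu-8K\mu$. Therefore $\chi'\ge9K\mu$. By (8),
$$\tfrac12\|z'\|^2-\ell-u^T(z'-z)=\sigma^T(\xi'-\xi)+\vartheta(\chi'-\chi). \tag{22}$$
We use (22) with three choices of $z'$.

*Step 1: a bound on $z$.* The choice $z'=0$ gives $\ell\le u^Tz+\sigma^T\xi+\vartheta\chi$. By (10),
$$(u-r^0)^Tz=(x-x^0)^T(s-s^0)\le x^Ts+2M\mu .$$
Hence $\ell\le z^Tr^0+2M\mu+37K\mu_+$. Together with (21) and $R\ge200$, this gives
$$\|z-r^0\|^2\le\|r^0\|^2+4M\mu+(2M+74K)\mu_+\le2K\mu. \tag{23}$$
In particular $\|z\|\le3\sqrt{K\mu}=\frac34Z$.

*Step 2: a bound on $\vartheta$.* We may now choose $z'=z$. By (20) and (21), $9K\mu\,\vartheta\le(M+37K)\mu_+$. Thus $\vartheta\le4.5/R<1$.

*Step 3: a bound on the residual.* Choose $z'=z+d$ with $\|d\|\le Z/4$. Substituting the definition of $\chi$ in (22) gives
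$$(1-\vartheta)\big(\tfrac12\|z'\|^2-\ell\big)-(u-\vartheta r^0)^Td=\sigma^T(\xi'-\xi)+\vartheta\,\bar\sigma^T(\xi-\xi').$$
The right side is at least $-2M\mu_+-2\vartheta N_0\mu\ge-11M\mu_+$. By (21),
$$\tfrac12\|z'\|^2-\ell\le z^Td+\tfrac12\|d\|^2+M\mu_+ .$$
So the vector $\rho=u-z+\vartheta(z-r^0)$ satisfies
$$\rho^Td\le\tfrac12\|d\|^2+12M\mu_+ .$$
This holds for all $d$ of norm $5\sqrt{M\mu_+}\le Z/4$. Hence $\|\rho\|\le4.9\sqrt{M\mu_+}=0.49\sqrt{K\mu_+}$. By (23) and Step 2,
$$\|u-z\|\le\|\rho\|+\vartheta\|z-r^0\|\le\Big(0.49+4.5\sqrt{2/R}\Big)\sqrt{K\mu_+}\le\sqrt{K\mu_+}.$$

Finally, discarding coordinates does not increase $\Psi$, since $\psi\ge0$. □

**Theorem 4.** Let $\psi$ satisfy (4), for instance $\psi=\psi_h$. Suppose that the point of Assumption 1 has $\Psi(x^0,s^0;\mu_0)\le\tau$, and let $0<\varepsilon\le n\mu_0$. With any halving procedure for LP, the algorithm of Figure 1 returns a feasible $x$ with $f(x)-f^*\le\varepsilon$ after at most

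$$\log_2\frac{(n+\tau)\mu_0}{\varepsilon}+O(1)$$

calls. Each call is on an LP with $O(n+\tau)$ variables.

*Proof.* The initial point has residual $0$, so it is $\mu_0$-admissible. By Theorem 3(a), each pass gives the procedure a valid input. By Theorem 3(b), the point obtained after eight calls is admissible for $\mu/256$. At a $\mu$-admissible point, (5) and (6) give
$$f(x)-f^*\le(2M+K/2)\mu\le K\mu .$$
The loop ends after at most $\log_2(K\mu_0/\varepsilon)+8$ calls. Since $R=256$ and $k\le n$, both $K$ and $N$ are $O(n+\tau)$. □

**Remark 2.** The factorization $Q=L^TL$ is needed only once. If the intermediate entries in Lemma 6 and the value of $\chi$ are stored as free variables, each LP has $O(\mathrm{nnz}(A)+\mathrm{nnz}(L)+n+\tau)$ nonzero coefficients, where nnz counts nonzero entries. Any Newton systems solved by the procedure are those of the LP, and they differ from (3).

Table 1 compares the reductions for $\tau=O(n)$ and $R=n\mu_0/\varepsilon\ge2$.

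| Reduction | Variables per LP | Number of LPs | What is preserved |
|---|---|---|---|
| Direct use of [8] | $n+O(k\log R)$ | one | optimal value, up to $O(\varepsilon)$ |
| Theorem 1 | $n+O(k\log\frac n\delta\log R)$ | one | central path on $[\mu_0/R,\mu_0]$, up to $\delta$ |
| Theorem 4 | $O(n)$ | $O(\log R)$, with eight halvings each | $\Psi\le\tau$, with $\lVert r\rVert^2=O(n\mu)$ |

Table 1. Reductions from CQP to LP.

### 3.2. Concluding remarks and future research

The orthogonality asserted in [6] fails for CQP, but it can be restored in a larger space. On any compact range of positive $\mu$, the central path and the directions at its centers are projections of those of one LP, up to an exponentially small error. When the dual keeps its own copy of $x$, every bound on the cost of halving $\mu$ for general LP, in a neighborhood satisfying (4) with $\tau=O(n)$, passes to CQP with only a constant factor in the dimension. Our constants are large, so this is a way to transfer complexity bounds and not a practical solver.

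Two questions remain open. The first is whether the product $\log\frac n\delta\,\log R$ in Theorem 1 can be replaced by a sum. The second is whether the central paths of second-order cone programs have linear dilations of similar size.
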